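\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\ri}{\mathrm{ri}\,}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title[]{Solving multistage stochastic convex programs of fixed dimension in $N^{o(1)}\log(1/\varepsilon)$ passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We introduce StoDBaL (Stochastic Dynamic Batch Level), a method for multistage stochastic convex programs whose cost and constraint functions are given by an oracle. A pass consists of one oracle call at every node of the scenario tree. When the dimension of the stage decisions is fixed, we show that StoDBaL solves a program with $N$ nodes to accuracy $\varepsilon$ in $N^{o(1)}\log(1/\varepsilon)$ passes, whatever the number of stages. The previous bound of this type has $\sqrt N$ in place of $N^{o(1)}$. If $Q\ge CN^{\delta}$ simultaneous calls per node are allowed, the number of rounds is of order $\log(1/\varepsilon)/\log Q$, which is already necessary for one function of one variable. We assume no differentiability, stagewise independence, recourse condition, or constraint qualification. The proof rests on an entropy bound for compositions of weighted centering maps in Hilbert geometries of fixed dimension. The bounds count oracle calls, and their constants are not explicit.
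\end{abstract}

\maketitle

\section{Introduction}

A multistage stochastic program (MSP) with finitely many scenarios is an optimization problem on a tree. Each node carries a decision, and the cost and constraints at a node involve that decision and the decision of its parent. Nested decomposition \cite{birge} and Stochastic Dual Dynamic Programming (SDDP) \cite{pereira} exploit this structure by replacing the cost-to-go functions with cutting plane models \cite{kelley}. They are intended for problems with a large tree and a small state dimension. The methods DCuP and StoDCuP of Guigues and Monteiro \cite{gm} also replace the cost and constraint functions with models. The nonlinear data are then accessed only through an oracle, and all optimization is done on polyhedral problems. Convergence is proved in \cite{gm} without a rate.

This raises the question of how often each nonlinear function has to be examined. We call a \emph{pass} one oracle call at each node, all trial points being chosen before the answers are seen. An iteration of DCuP is a pass, and so is an iteration of StoDCuP in which every scenario is visited. Consider a tree with $N$ nodes and $T$ stages, decisions in $\R^n$, and accuracy $\varepsilon$. For nondifferentiable problems without strong convexity, the guarantees known to us are of two kinds.
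\begin{itemize}
\item[(i)] Bounds for dual dynamic programming depend mildly on the tree but are polynomial in $1/\varepsilon$. We refer to \cite{lan,zhangsun}, where the exponent grows with $n$, to \cite{leclere} for the dependence on the horizon, and to \cite{bglm} for dimension-free guarantees.
\item[(ii)] Bounds that are logarithmic in $1/\varepsilon$ pay for the size of the tree. Path-following methods take on the order of $\sqrt N\log(1/\varepsilon)$ steps, each of which visits all nodes; see \cite{nn,zhao}, and \cite[Section 1.2]{dong} for functions given by an oracle. The method of Dong, Jiang, Lee, Padmanabhan, and Ye \cite{dong} makes only $O(nN\log(nN/\varepsilon))$ calls in total, but makes them one after another. Nesting one cutting plane method per stage gives a power of $\log(1/\varepsilon)$ whose exponent is proportional to $T$.
\end{itemize}
For a binary tree, a fixed $n$, and $\varepsilon=1/N$, each of these bounds is at least a fixed power of $N$. Few rounds of grid refinement are known to suffice in a different setting, namely sums of functions of one variable under constraints with small subdeterminants \cite{hs}.

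We show that in fixed dimension neither a power of $1/\varepsilon$ nor a power of $N$ is needed:
\begin{itemize}
\item For all $n$ and $\delta>0$, the method StoDBaL described below needs at most $C(n,\delta)N^{\delta}\log(2/\varepsilon)$ passes on every scenario tree (Theorem \ref{th:main} and Corollary \ref{cor:constraints}). It uses function values only. If subgradients are recorded at its trial points, then the resulting linear relaxation certifies the same accuracy (Remark \ref{rem:cuts}).
\item The passes can be grouped into few rounds. With $Q\ge C(n,\delta)N^\delta$ calls per node and per round, $O(1+\log(1/\varepsilon)/\log Q)$ rounds suffice, and this order is optimal (Lemma \ref{lm:lower}). In particular, a bounded number of rounds reaches any accuracy that is a fixed power of $1/N$.
\end{itemize}
These are statements about oracle calls. StoDBaL visits the whole tree, we do not bound the arithmetic work between rounds, and $C(n,\delta)$ comes from a compactness argument.

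At each iteration, StoDBaL evaluates the function of each node on grids adapted to a list of local norms. The appropriate norm at a node depends on how the remaining error is spread over the tree, which is unknown. If we list all possibilities, the list grows by a constant factor at each level of a balanced hierarchy of subtrees, and its final length is a power of $N$. Our main technical result, Theorem \ref{th:entropy}, implies that $N^{o(1)}$ norms suffice. It uses two facts. The maps that propagate the norms increase Hilbert's projective metric, on average, by an amount that does not depend on the branching of the hierarchy. Moreover, up to an additive constant, this metric is the logarithm of a bilinear form of bounded rank, so that comparisons of distances are halfspace tests.

Several tools are borrowed. We use inner approximations as in \cite{philpott}, levels in the spirit of \cite{lnn}, and the characteristic function of a cone as a barrier \cite{nn,guler}. Barriers on inner approximations of the individual epigraphs appear in \cite{dong}, nets in Hilbert geometry in \cite{abdelkader}, and the hierarchy of subtrees in \cite{toptrees}. The minimax argument of Lemma \ref{lm:minimax} is standard in universal coding \cite{davisson}. The proof of Theorem \ref{th:entropy} combines simplicial partitions \cite{matousek} with an entropy pigeonhole argument of the kind used for regularity lemmas \cite{tao}.

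The paper is organized as follows. Section \ref{sec:algo} states the problem and describes StoDBaL. Section \ref{sec:count} bounds the number of trial points in an iteration. Section \ref{sec:conv} contains the convergence analysis, the matching lower bound on the number of rounds, and some variants. A lemma on halfspaces is proved in the Appendix.

The following notation is used throughout:
\begin{itemize}
\item $\ri Y$ is the relative interior of $Y$, $a^+=\max(a,0)$, and $\mathbf e$ is a vector of ones.
\item For $y\in\R^k$ we put $\hat y=(1,y)\in\R^{k+1}$.
\item $\HH(\cdot\mid\cdot)$ and $\II(\cdot\,;\cdot\mid\cdot)$ denote conditional Shannon entropy and mutual information. Logarithms are natural unless a base is shown.
\end{itemize}

\section{The StoDBaL (Stochastic Dynamic Batch Level) algorithm}\label{sec:algo}

\subsection{Problem formulation and assumptions}

Let $\cN$ be the set of nodes of a scenario tree, let $N=|\cN|$, and let $\cP(i)$ be the parent of node $i$. The parent of the first stage node is an additional node $0$. We consider the problem
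\begin{equation}\label{pb}
\Phi_*=\left\{
\begin{array}{l}
\displaystyle\inf\ \Phi(x):=\sum_{i\in\cN}\phi_i(x_i,x_{\cP(i)})\\
x_i\in\mathcal X_i,\quad i\in\cN\cup\{0\}.
\end{array}\right.
\end{equation}
The probability of node $i$ is included in $\phi_i$, and a given initial state corresponds to $\mathcal X_0=\{x_0\}$. Coupling constraints are added in Section \ref{sec:variants}. We write $\mathcal D_i=\mathcal X_i\times\mathcal X_{\cP(i)}$ and $m=2n+2$.

\medskip
{\bf Assumption (H1):}
\begin{itemize}
\item[1)] each $\mathcal X_i\subset\R^n$ is a known nonempty polytope;
\item[2)] each $\phi_i:\mathcal D_i\to[-B,B]$ is convex, where $B>0$ is known, and an oracle returns its value at any point of $\mathcal D_i$.
\end{itemize}
\medskip

A node $j$ is a \emph{boundary node} of $v\subset\cN$ if $x_j$ is an argument of some $\phi_i$ with $i\in v$ and of some $\phi_i$ with $i\notin v$.

\begin{lemma}\label{lm:clusters}
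There is an absolute constant $c_0$ with the following property. For every power of two $M\ge2$, there is a rooted tree of subsets of $\cN$, called clusters, such that:
\begin{itemize}
\item[(a)] the root is $\cN$, and every cluster $v$ which is not a leaf is partitioned by the set $C(v)$ of its children, with $1\le|C(v)|\le M$;
\item[(b)] the leaves are the singletons, and they all have the same depth $d$, with $1\le d\le1+c_0\log N/\log M$;
\item[(c)] every cluster has at most two boundary nodes.
\end{itemize}
\end{lemma}

\begin{proof}
Identify $i$ with the edge from $i$ to $\cP(i)$. By \cite{toptrees}, every tree with $N$ edges has a top tree of height $O(\log N)$. This is a binary hierarchy of partitions of the edge set, ending with single edges, in which every set has at most two boundary nodes. Extend its branches by repeating the singletons, and keep one level out of every $\log_2M$.
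\end{proof}

We fix $M$ and such a hierarchy. The letters $v,c$ denote clusters, and the leaf $\{i\}$ is identified with $i$.

\subsection{Local norms}

Let $Y$ be a nonempty polytope in a space of dimension at most $m-1$. Let $K_Y=\{\rho\hat y:\rho\ge0,\ y\in Y\}$, and let $E_Y$ be the linear span of this cone. We write $w\preceq w'$ if $w'-w\in K_Y$. For $z\in\ri Y$, $w\in E_Y$, and $y\in Y$, define
\[
\|w\|_z=\min\{\rho\ge0:-\rho\hat z\preceq w\preceq\rho\hat z\},\qquad
\kappa(z,y)=\|\hat y\|_z=\min\{\rho:\hat y\preceq\rho\hat z\}.
\]
Then $\|\cdot\|_z$ is a norm on $E_Y$, and $\kappa\ge1$ by comparison of first coordinates. For $\rho\ge1$, the inequality $\kappa(z,y)\le\rho$ means that $z=\rho^{-1}y+(1-\rho^{-1})y'$ for some $y'\in Y$. For $z,z'\in\ri Y$ we have $\|w\|_z\le\kappa(z,z')\|w\|_{z'}$. Hence
\[
D(z,z')=\log\kappa(z,z')+\log\kappa(z',z)
\]
satisfies the triangle inequality. It is Hilbert's metric on $\ri Y$.

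A \emph{net} of $Y$ is a maximal subset of $\ri Y$ whose distinct points satisfy $\max(\kappa(z,z'),\kappa(z',z))>2$. By maximality, every $y\in\ri Y$ can be \emph{rounded} to a point $z$ of the net with $\kappa(z,y)\le2$ and $\kappa(y,z)\le2$. Finally, with $K_Y^*$ the dual cone of $K_Y$ in $E_Y$, we use the barrier
\[
\chi_Y(y)=\log\int_{K_Y^*}e^{-\langle s,\hat y\rangle}\,ds .
\]
It is convex, lower semicontinuous on $Y$, smooth on $\ri Y$, and infinite on $Y\setminus\ri Y$. We denote by $-z^*$ its gradient at $z\in\ri Y$, taken with respect to $\hat y\in E_Y$.

\begin{lemma}\label{lm:geom}
Let $z\in\ri Y$. The following statements hold:
\begin{itemize}
\item[(a)] $\kappa(z,y)\le\langle z^*,\hat y\rangle\le m\,\kappa(z,y)$ for every $y\in Y$;
\item[(b)] if the random variable $Z$ takes finitely many values in a net of $Y$, then
\[
\HH(Z)\le(2m+1)\,\E D(Z,z)+5m .
\]
\end{itemize}
\end{lemma}

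\begin{proof}
(a) Let $k=\dim E_Y\le m$ and $S=\{s\in K_Y^*:\langle s,\hat z\rangle=1\}$. This is a convex body of dimension $k-1$, and $\kappa(z,y)=\max_{s\in S}\langle s,\hat y\rangle$. The vector $z^*$ is the mean of the density on $K_Y^*$ proportional to $e^{-\langle s,\hat z\rangle}$. Integrating over the slices $\rho S$ shows that $z^*$ is $k$ times the centroid of $S$, which gives the second inequality. The first is the classical fact that a nonnegative affine function on a convex body of dimension $k-1$ is at most $k$ times its value at the centroid.

(b) Let $j\ge1$ be an integer. A net point $y$ with $D(y,z)\le j$ satisfies $\|\hat y\|_z\le e^j$ and $\|\cdot\|_y\le e^j\|\cdot\|_z$. If two such points satisfy $\|\hat y-\hat y'\|_z\le e^{-j}/2$, then $\frac12\hat y\preceq\hat y'\preceq\frac32\hat y$, and so $y=y'$. By comparison of volumes, there are at most $(1+4e^{2j})^m\le5^me^{2mj}$ such points. Summing over the net, we get
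\[
\sum_ye^{-(2m+1)D(y,z)}\le\sum_{j\ge1}5^me^{2mj}e^{-(2m+1)(j-1)}\le5^me^{2m+1}\le e^{5m}.
\]
The claim follows from Gibbs' inequality.
\end{proof}

\subsection{Computation of the trial points}\label{sec:trial}

Suppose that we have polyhedral convex functions $\bar\phi_i\ge\phi_i$ on $\mathcal D_i$ and a level $\alpha$ for which the polytope
\begin{equation}\label{defI}
\cI=\Big\{u=(x,t):\ x\in\prod_j\mathcal X_j,\ \ t_i\ge\bar\phi_i(x_i,x_{\cP(i)})\ \ (i\in\cN),\ \ \sum_{i\in\cN}t_i\le\alpha\Big\}
\end{equation}
is nonempty. We associate a linear map $\pi_v$ with each cluster:
\begin{itemize}
\item at the root, $\pi_v=0$;
\item at a leaf, $\pi_iu=(x_i,x_{\cP(i)},t_i)$;
\item otherwise, $\pi_vu$ consists of the decisions at the boundary nodes of $v$ and of $\sum_{i\in v}t_i$.
\end{itemize}
The polytope $Y_v=\pi_v\cI$ lies in a space of dimension at most $m-1$. We fix a net and a rounding map for each $Y_v$.

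An \emph{action} at a cluster $v$ which is not a leaf is a probability vector $r=(k_c/\sum_{c'}k_{c'})_{c\in C(v)}$, where $k_c\in\{1,\ldots,M\}$ and $\sum_ck_c\le2M$. There are at most $M^M$ actions, and they satisfy $r_c\ge1/(2M)$. Taking $k_c=\max(1,\lceil Mp_c\rceil)$ shows that
\begin{equation}\label{action}
\mbox{for every probability vector $p$ on $C(v)$ there is an action $r$ with $p\le2r$.}
\end{equation}
Given $z\in\ri Y_v$ and an action $r$, we fix an optimal solution $u^r(z)$ of the centering problem
\begin{equation}\label{center}
\left\{
\begin{array}{l}
\displaystyle\min\ \sum_{c\in C(v)}r_c\,\chi_{Y_c}(\pi_cu)\\
u\in\cI,\quad\pi_vu=z.
\end{array}\right.
\end{equation}
Linear maps commute with relative interiors \cite[Theorem 6.6]{rock}. Thus some feasible point lies in $\ri\cI$, and the objective is finite there. By lower semicontinuity $u^r(z)$ exists, and $\pi_cu^r(z)\in\ri Y_c$. We denote by $g_c^r(z)$ the rounding of $\pi_cu^r(z)$.

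\begin{lemma}\label{lm:key}
Let $\lambda=\log(8mM)$. For $z,z'\in\ri Y_v$ and actions $r,r'$, the following statements hold:
\begin{itemize}
\item[(a)] $\sum_cr_c\,\kappa(g_c^r(z),\pi_cu)\le2m\,\kappa(z,\pi_vu)$ for every $u\in\cI$;
\item[(b)] $D(g_c^r(z),g_c^{r'}(z'))\le D(z,z')+2\lambda$ for every $c\in C(v)$;
\item[(c)] $\sum_cp_c\,D(g_c^r(z),g_c^r(z'))\le D(z,z')+2\log(8m)$ for every probability vector $p\le2r$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $y_c=\pi_cu^r(z)$ and $\rho=\kappa(z,\pi_vu)$. There is $u'\in\cI$ such that $w=\rho^{-1}u+(1-\rho^{-1})u'$ satisfies $\pi_vw=z$. The optimality condition for \eqref{center} gives
\[
\sum_cr_c\langle y_c^*,\widehat{\pi_cw}\rangle\le\sum_cr_c\langle y_c^*,\hat y_c\rangle\le m.
\]
The contribution of $u'$ to the left-hand side is nonnegative. By Lemma \ref{lm:geom}(a), it follows that $\sum_cr_c\kappa(y_c,\pi_cu)\le m\rho$. Rounding $y_c$ costs a factor of two.

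(b)-(c) Apply (a) with $u=u^{r'}(z')$ and round once more. We obtain
\begin{equation}\label{pair}
\sum_cr_c\,\kappa(g_c^r(z),g_c^{r'}(z'))\le4m\,\kappa(z,z').
\end{equation}
The same inequality holds with $(z,r)$ and $(z',r')$ exchanged. Statement (b) follows from $r_c,r_c'\ge1/(2M)$. Statement (c) follows by taking $r'=r$ and using Jensen's inequality.
\end{proof}

The root has one \emph{state}, the only point of its polytope. The states of a child $c$ of $v$ are the points $g_c^r(z)$, where $z$ is a state of $v$ and $r$ is an action. Each cluster has finitely many states.

An \emph{admissible chain} is a random sequence of clusters $v_\tau$, states $Z_\tau$, and actions $r_\tau$, with $v_0$ the root, such that for $\tau=0,\ldots,d-1$:
\begin{itemize}
\item the law of $(r_\tau,v_{\tau+1})$ given the past depends only on $(v_\tau,Z_\tau)$;
\item given the past and $r_\tau$, the cluster $v_{\tau+1}$ is a child of $v_\tau$ whose law $p$ satisfies $p\le2r_\tau$;
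\item $Z_{\tau+1}=g_{v_{\tau+1}}^{r_\tau}(Z_\tau)$.
\end{itemize}
Let $H_*$ be the supremum of $\HH(Z_d\mid v_d)$ over all admissible chains.

\begin{lemma}\label{lm:minimax}
There are positive probability distributions $q_i$ on the states of the leaves $i\in\cN$ such that every admissible chain satisfies $\E[-\log q_{v_d}(Z_d)]\le H_*+1$.
\end{lemma}

\begin{proof}
Let $\nu(v,z,r,c)$ be the probability that a chain visits $(v,z)$, takes action $r$, and moves to $c$. These nonnegative numbers form a unit flow from the root and satisfy $\nu(v,z,r,c)\le2r_c\sum_{c'}\nu(v,z,r,c')$. Conversely, every flow with these properties comes from an admissible chain, whose transition probabilities are obtained by normalizing $\nu$. The possible laws $\mu$ of $(v_d,Z_d)$ therefore form a polytope. The function $\E_\mu[-\log q_{v_d}(Z_d)]$ is linear in $\mu$ and convex in $q$, and its infimum over $q$ is $\HH(Z_d\mid v_d)$. The minimax theorem gives the result.
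\end{proof}

We fix such distributions and keep the following states at the leaves:
\begin{equation}\label{defZ}
\cZ_i=\{z:\ q_i(z)\ge e^{-4(H_*+1)}\},\qquad\mbox{so that}\quad|\cZ_i|\le e^{4(H_*+1)}.
\end{equation}

\subsection{Description of StoDBaL}

We can now state the method.\\
\rule{\linewidth}{1pt}
\par{\textbf{StoDBaL (Stochastic Dynamic Batch Level).}}\\
\rule{\linewidth}{1pt}
\par{\textbf{Step 0. Initialization.}} Choose a power of two $M\ge2$ and $\gamma\in(0,1/4]$, and build the hierarchy of Lemma \ref{lm:clusters}. Set
\[
\Lambda=16(8m)^d,\qquad\eta=\frac{\gamma}{14\Lambda},\qquad\bar\phi_i^0\equiv B,\qquad\alpha_0=2NB,\qquad k=1.
\]
\par{\textbf{Step 1. Evaluations.}} Let $\cI^{k-1}$ be the polytope \eqref{defI} for $(\bar\phi_i^{k-1})$ and $\alpha_{k-1}$, and compute the corresponding sets \eqref{defZ}. For every $i\in\cN$ and $z\in\cZ_i$, do:
\begin{itemize}
\item[a)] choose at most $(1+4/\eta)^m$ vectors of $E_{Y_i}$, called grid vectors, such that every $w\in E_{Y_i}$ with $\|w\|_z\le2$ is within $\eta$ of one of them in the norm $\|\cdot\|_z$;
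\item[b)] for each grid vector which is a positive multiple of some $(1,y,t)$ with $y\in\mathcal D_i$, evaluate $\phi_i(y)$.
\end{itemize}
\par{\textbf{Step 2. Models.}} Let $\bar\phi_i^k$ be the largest convex function on $\mathcal D_i$ which is at most $\bar\phi_i^{k-1}$ everywhere and at most $\phi_i$ at the evaluated points. Compute an optimal solution $x^k$ and the optimal value $V_k$ of the linear program obtained from \eqref{pb} by replacing each $\phi_i$ with $\bar\phi_i^k$.
\par{\textbf{Step 3. Level.}} Set $\alpha_k=V_k+\gamma(\alpha_{k-1}-V_k)$, increase $k$ by one, and return to Step 1.\\
\rule{\linewidth}{1pt}

Some comments are in order. First, the models are polyhedral and satisfy $\phi_i\le\bar\phi_i^k\le\bar\phi_i^{k-1}$. By induction $V_k\le\alpha_k\le\alpha_{k-1}$, so all the sets $\cI^k$ are nonempty. Second, the grid vectors in a) exist by comparison of volumes. Third, all evaluations of an iteration can be made simultaneously. Finally, we fix a rule for every choice made above, so that the method is deterministic. The admissible chains serve only to define the sets $\cZ_i$.

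\section{The number of trial points}\label{sec:count}

Counting actions gives $H_*\le dM\log M$. The next theorem replaces $M\log M$ with a constant that does not depend on $M$. Since $d$ is of order $\log N/\log M$, a large $M$ then makes $e^{H_*}$ grow as an arbitrarily small power of $N$.

\begin{thm}\label{th:entropy}
Let $c_m=(2m+1)(2\log(8m)+5)+5m+1$. For every $M$ there is a finite number $\beta=\beta(m,M)$ such that
\[
H_*\le c_md+\beta
\]
for all scenario trees, all hierarchies as in Lemma \ref{lm:clusters}, and all polytopes \eqref{defI}.
\end{thm}

The proof builds a second sequence of states, which follows the same clusters as the chain but does not see its actions. By Lemma \ref{lm:key}(c), it would stay close to the chain if it used the true actions. We show that, on a suitable time scale, independent copies of the actions do almost as well. Lemma \ref{lm:geom}(b) then turns the bound on the distance into a bound on the entropy.

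\begin{proof}
Suppose that the statement fails for some $M$. Then there is a sequence of instances and admissible chains along which $\HH(Z_d\mid v_d)-c_md\to\infty$. Since $\HH(Z_d\mid v_d)\le dM\log M$, we have $d\to\infty$. Passing to a subsequence, we index the chains by $d$.

The cluster $v_\tau$ determines $v_0,\ldots,v_\tau$. The Markov property therefore gives the following fact.
\begin{itemize}
\item[(M)] For $\sigma\le\tau$, the parts of the chain before and after time $\sigma$ are conditionally independent given $(v_\tau,Z_\sigma)$. Here $r_\sigma$ belongs to the second part.
\end{itemize}

\emph{Step 1. Choice of the time scales.}
Put $\theta=1/(16\lambda)$. Let $L=L(m^2,\theta)$ be given by Lemma \ref{lm:labels} in the Appendix, and let $K=\lceil\theta^{-2}\log L\rceil$. For $1\le h\le\tau$, let $W_\tau^h=(r_{\tau-h},\ldots,r_{\tau-1})$. For integers $a\ge h\ge1$, define
\[
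e_d(h,a)=\frac1d\sum_{\tau=h}^d\HH\big(W_\tau^h\mid v_\tau,Z_{(\tau-a)^+}\big).
\]
Each summand lies in $[0,hM\log M]$ and is nondecreasing in $a$ by (M). After extracting a diagonal subsequence, we may assume that $e_d(h,a)$ has a limit $e(h,a)$ for all $h$ and $a$. This limit is bounded and nondecreasing in $a$.

Set $a_0=0$. For $k=1,\ldots,K$, put $h_k=\lceil4\lambda a_{k-1}+2\log m\rceil$ and choose $a_k\ge h_k$ such that
\[
\sup_ae(h_k,a)-e(h_k,a_k)<\theta^2.
\]
Let $b=\lceil4\lambda a_K\rceil$. None of these numbers depends on $d$. For all large $d$ we have
\begin{equation}\label{stable}
e_d(h_k,b)-e_d(h_k,a_k)\le\theta^2,\qquad k=1,\ldots,K.
\end{equation}
We fix such a $d$. Below, $\ell$ ranges over the multiples of $b$ with $0\le\ell\le d-b$, and $T_\ell=\{\ell+a_K,\ldots,\ell+b\}$. The sets $T_\ell$ are disjoint and have at most $b$ elements.

\emph{Step 2. Labels that are almost independent of the actions.}
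Let $\tau\in T_\ell$ and $\cG=(v_\tau,Z_\ell)$. For a state $z$ of $v_\tau$, consider the matrix $\xi(z)=\hat z(z^*)^\top$, which has at most $m^2$ entries. Since $\mathrm{tr}(\xi(z)\xi(z'))=\langle z^*,\hat z'\rangle\langle z'^*,\hat z\rangle$, Lemma \ref{lm:geom}(a) gives
\begin{equation}\label{bilinear}
D(z,z')\le\log\mathrm{tr}(\xi(z)\xi(z'))\le D(z,z')+2\log m.
\end{equation}
For each value of $\cG$, apply Lemma \ref{lm:labels} to the conditional law of $\xi(Z_\tau)$. This gives a label $J$ with at most $L$ values, which is a function of $\cG$, $Z_\tau$, and independent randomness. Note that $J$ does not depend on $k$.

Now fix $k$ and write $W=W_\tau^{h_k}$. Draw $(\tilde Z,\tilde J)$ from the conditional law of $(Z_\tau,J)$ given $(\cG,Z_{\tau-a_{k-1}})$, using new independent randomness. Both $Z_\tau$ and $\tilde Z$ are reached from $Z_{\tau-a_{k-1}}$ in $a_{k-1}$ transitions through the same clusters. By Lemma \ref{lm:key}(b),
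\begin{equation}\label{resample}
D(Z_\tau,\tilde Z)\le2\lambda a_{k-1}.
\end{equation}
Let $\iota_k(\tau)=\II(\tilde J;W\mid\cG)$. The chain rule gives
\[
\iota_k(\tau)\le\II(Z_{\tau-a_k};W\mid\cG)+\II(\tilde J;W\mid\cG,Z_{\tau-a_k}).
\]
Since $(\tau-b)^+\le\ell\le\tau-a_k\le\tau-h_k$, fact (M) bounds the first term by
\begin{equation}\label{first}
\HH(W\mid v_\tau,Z_{(\tau-b)^+})-\HH(W\mid v_\tau,Z_{\tau-a_k}).
\end{equation}
Given $(\cG,Z_{\tau-a_{k-1}})$, the label $\tilde J$ is independent of the chain. Moreover, by (M), the law of $(\cG,Z_{\tau-a_k},Z_{\tau-a_{k-1}},\tilde J)$ does not change if $\tilde J$ is replaced with $J$. Hence the second term is at most
\begin{equation}\label{second}
\HH(J\mid\cG,Z_{\tau-a_k})-\HH(J\mid\cG,Z_{\tau-a_{k-1}}).
\end{equation}
For fixed $k$, the sum of \eqref{first} over $\ell$ and $\tau$ is at most $\theta^2d$, by \eqref{stable} and the monotonicity of the summands of $e_d$. For fixed $\tau$, the sum of \eqref{second} over $k$ telescopes and is at most $\log L\le K\theta^2$. Therefore
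\begin{equation}\label{info}
\frac1K\sum_{k=1}^K\sum_\ell\sum_{\tau\in T_\ell}\iota_k(\tau)\le2\theta^2d.
\end{equation}

\emph{Step 3. A sequence of states that does not see the actions.}
Fix $\ell$ and $k$, write $h=h_k$, and fix a residue class modulo $h$. The intervals $[\tau-h,\tau]$, with $\tau\in T_\ell$ in this class, are called windows. They are consecutive, and they cover all but at most $2a_K$ of the transitions between times $\ell$ and $\ell+b$.

We define states $S_\sigma$ of $v_\sigma$ for $\ell\le\sigma\le\ell+b$, starting from $S_\ell=Z_\ell$. Outside the windows, $S$ uses the uniform action. In the window ending at $\tau$, it uses a sequence of actions $W'$ drawn from the conditional law of $W=W_\tau^h$ given $\cG=(v_\tau,Z_\ell)$, with new independent randomness. If $\sigma$ is an endpoint of a window or $\sigma=\ell+b$, then $S_\sigma$ is a function of $(v_\sigma,Z_\ell)$ and of randomness independent of the chain.

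Consider the window ending at $\tau$. For a sequence $w$ of $h$ actions, let $G(w)$ be the state reached from $S_{\tau-h}$ by applying $w$ along $v_{\tau-h},\ldots,v_\tau$. Thus $S_\tau=G(W')$. The state $S_{\tau-h}$ does not depend on the chain after time $\tau-h$, so $h$ applications of Lemma \ref{lm:key}(c) give
\begin{equation}\label{same}
\E D(Z_\tau,G(W))\le\E D(Z_{\tau-h},S_{\tau-h})+2h\log(8m).
\end{equation}
It remains to compare $G(W')$ with $G(W)$. Define
\[
F(z,w,w')=\log\frac{\mathrm{tr}(\xi(z)\xi(G(w')))}{\mathrm{tr}(\xi(z)\xi(G(w)))}.
\]
By \eqref{bilinear}, \eqref{resample}, and the definition of $h$,
\begin{equation}\label{compare}
D(Z_\tau,G(W'))-D(Z_\tau,G(W))\le F(\tilde Z,W,W')+2\log m+4\lambda a_{k-1}\le F(\tilde Z,W,W')+h.
\end{equation}
Lemma \ref{lm:key}(b) gives $D(G(w),G(w'))\le2\lambda h$, and so $|F|\le2\lambda h+2\log m\le4\lambda h$.

We now condition on $\cG$ and $S_{\tau-h}$, which fixes $F$. The law of $(\tilde Z,\tilde J,W)$ is then its law given $\cG$ alone, and $W'$ is independent of this triple. Let $W^\circ$ be another copy of $W$, independent of all these variables. Let $\Delta$ be the total variation distance between the laws of $(\tilde J,W)$ and $(\tilde J,W^\circ)$.

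For fixed $w,w'$ and $s\in\R$, the condition $F(z,w,w')>s$ is a strict linear inequality in $\xi(z)$. Let $\mathcal J(w,w',s)$ be the set of labels that Lemma \ref{lm:labels} associates with it. Since $(\tilde Z,\tilde J)$ has the law of $(Z_\tau,J)$, we get
\begin{align*}
\PP\big(F(\tilde Z,W,W')>s\big)&\le\PP\big(\tilde J\in\mathcal J(W,W',s)\big)\\
&\le\PP\big(\tilde J\in\mathcal J(W^\circ,W',s)\big)+\Delta\\
&\le\PP\big(F(\tilde Z,W^\circ,W')>s\big)+\theta+\Delta.
\end{align*}
The function $F$ changes sign when its last two arguments are exchanged, so $F(\tilde Z,W^\circ,W')$ has mean zero. Integrating over $|s|\le4\lambda h$ shows that the conditional mean of $F(\tilde Z,W,W')$ is at most $8\lambda h(\theta+\Delta)$.

We remove the conditioning. The inequalities of Pinsker and Jensen give
\[
\E\Delta\le\sqrt{\iota_k(\tau)/2}\le\theta+\iota_k(\tau)/(8\theta).
\]
Since $\theta=1/(16\lambda)$, it follows that $\E F(\tilde Z,W,W')\le h(1+\theta^{-2}\iota_k(\tau))$. Together with \eqref{same} and \eqref{compare}, this yields
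\begin{equation}\label{window}
\E D(Z_\tau,S_\tau)\le\E D(Z_{\tau-h},S_{\tau-h})+h\big(2\log(8m)+2+\theta^{-2}\iota_k(\tau)\big).
\end{equation}

\emph{Step 4. Summation.}
By Lemma \ref{lm:key}(b), the transitions outside the windows increase the distance by at most $4\lambda a_K\le b$ in total. Given $(v_{\ell+b},Z_\ell)$, the state $S_{\ell+b}$ is independent of $Z_{\ell+b}$. Lemma \ref{lm:geom}(b) therefore gives
\[
\HH(Z_{\ell+b}\mid v_{\ell+b},Z_\ell)\le(2m+1)\,\E D(Z_{\ell+b},S_{\ell+b})+5m.
\]
We sum \eqref{window} over the windows and average over the $h$ residue classes. For every $k$, we obtain
\[
\HH(Z_{\ell+b}\mid v_{\ell+b},Z_\ell)\le(2m+1)\Big(b\,(2\log(8m)+3)+\theta^{-2}\sum_{\tau\in T_\ell}\iota_k(\tau)\Big)+5m.
\]
Next we average over $k$, sum over $\ell$, and use \eqref{info}. The state $Z_0$ is constant, and fewer than $b$ transitions remain after the last block. The chain rule then gives
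\[
\HH(Z_d\mid v_d)\le\sum_\ell\HH(Z_{\ell+b}\mid v_{\ell+b},Z_\ell)+bM\log M\le(c_m-1)d+bM\log M.
\]
Since $b$ does not depend on $d$, this contradicts the choice of the sequence.
\end{proof}

\section{Complexity of StoDBaL}\label{sec:conv}

\subsection{Convergence analysis}

We first show that the states kept in \eqref{defZ} are sufficient for every point of $\cI$ and every choice of nonnegative affine functions at the nodes. We use the notation of Section \ref{sec:trial}.

\begin{lemma}\label{lm:cover}
The sets $\cZ_i$ are nonempty. Moreover, let $u\in\cI$, and for each $i\in\cN$ let $R_i$ be an affine function which is nonnegative on $Y_i$. Then
\[
\sum_{i\in\cN}\ \min_{z\in\cZ_i}\kappa(z,\pi_iu)R_i(z)\le\Lambda\bar R,\qquad\mbox{where}\quad\bar R=\max_{w\in\cI}\sum_{i\in\cN}R_i(\pi_iw).
\]
\end{lemma}

\begin{proof}
For a cluster $v$ and $y\in Y_v$, define
\[
R_v(y)=\max\Big\{\sum_{i\in v}R_i(\pi_iw):\ w\in\cI,\ \pi_vw=y\Big\}.
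\]
This function is concave and nonnegative. It equals $R_i$ at the leaf $i$ and $\bar R$ at the root. We claim that
\begin{equation}\label{super}
\sum_{c\in C(v)}R_c(\pi_cw)\le R_v(\pi_vw),\qquad w\in\cI.
\end{equation}
Indeed, let $w^c$ attain $R_c(\pi_cw)$. For every $c\in C(v)$ and $i\in c$, replace the variables $x_i,x_{\cP(i)},t_i$ of $w$ with those of $w^c$. This changes neither the decisions at the boundary nodes of $c$ nor $\sum_{i\in c}t_i$. The replacements are therefore compatible, and they produce a point of $\cI$ with the same image under $\pi_v$. This proves \eqref{super}.

Let $p$ be a probability vector on $\cN$. Draw a leaf with law $p$, and let $v_0,\ldots,v_d$ be the path to it. At each cluster $v$, use \eqref{action} to choose an action $r$ for the conditional law of the next cluster; the choice is arbitrary if $v$ has probability zero. These actions assign a state $z_v$ to every cluster, and $Z_\tau=z_{v_\tau}$ defines an admissible chain.

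Since $\kappa(\pi_cu^r(z_v),z_c)\le2$, the point $\pi_cu^r(z_v)$ is the midpoint of $z_c$ and another point of $Y_c$. Thus $R_c(z_c)\le2R_c(\pi_cu^r(z_v))$, and \eqref{super} gives $\sum_cR_c(z_c)\le2R_v(z_v)$. Iterating this inequality, and using Lemmas \ref{lm:key}(a) and \ref{lm:minimax}, we find for the random leaf $i=v_d$ that
\[
\E\,\frac{R_i(z_i)}{p_i}\le2^d\bar R,\qquad\E\,\kappa(z_i,\pi_iu)\le(4m)^d,\qquad\E[-\log q_i(z_i)]\le H_*+1.
\]
Each of these three nonnegative variables exceeds four times its bound with probability at most $1/4$. Hence there is a leaf $i$ with
\begin{equation}\label{goodleaf}
p_i>0,\qquad z_i\in\cZ_i,\qquad\kappa(z_i,\pi_iu)R_i(z_i)\le\Lambda\bar R\,p_i.
\end{equation}
Taking for $p$ a point mass shows that every $\cZ_i$ is nonempty. Now let $\sigma_i$ be the $i$-th term of the sum to be bounded. If $\sum_j\sigma_j>0$, take $p_i=\sigma_i/\sum_j\sigma_j$. Then \eqref{goodleaf} gives $\sum_j\sigma_j\le\Lambda\bar R$.
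\end{proof}

Let $\cL(\alpha)$ be the set \eqref{defI} written with the true functions $\phi_i$, and let $\mathcal E_i^k$ be the epigraph of $\bar\phi_i^k$. The next lemma shows that one iteration turns a coarse inner approximation of the true level set into a fine one.

\begin{lemma}\label{lm:refine}
Assume that $\cL(\alpha_{k-1})\subset4\cI^{k-1}-3\cI^{k-1}$. Then for every $u\in\cL(\alpha_{k-1})$ there is $w\in\cI^{k-1}$ such that
\[
\pi_i\big((1-\gamma)u+\gamma w\big)\in\mathcal E_i^k\quad\mbox{for all }i\in\cN.
\]
\end{lemma}

\begin{proof}
Write $\cI=\cI^{k-1}$, and suppose that no such $w$ exists. The compact convex set of all vectors $(\pi_i((1-\gamma)u+\gamma w))_{i\in\cN}$ with $w\in\cI$ can then be strictly separated from $\prod_i\mathcal E_i^k$. Hence there are affine functions $R_i$, nonnegative on $\mathcal E_i^k$, such that
\begin{equation}\label{separate}
(1-\gamma)\sum_iR_i(\pi_iu)+\gamma\bar R<0,\qquad\bar R=\max_{w\in\cI}\sum_iR_i(\pi_iw).
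\end{equation}
Since $Y_i\subset\mathcal E_i^{k-1}\subset\mathcal E_i^k$, the function $R_i$ is nonnegative on $Y_i$, and $\bar R\ge0$. Let $\hat R_i$ be the linear function with $\hat R_i(\hat y)=R_i(y)$.

Write $u=4u'-3u''$ with $u',u''\in\cI$, and put $\bar u=(4u'+3u'')/7\in\cI$. Fix $i\in\cN$ and $z\in\cZ_i$, and let $y=\pi_iu$. Then $\hat y\in E_{Y_i}$ and $\pm\hat y\preceq7\,\widehat{\pi_i\bar u}$. Therefore
\[
0<\rho:=\|\hat y\|_z\le7\kappa(z,\pi_i\bar u).
\]
Some grid vector is within $\eta$ of $\hat y/\rho+\eta\hat z$. It has the form $\hat y/\rho+e$ with $0\preceq e\preceq2\eta\hat z$. It is thus a positive multiple of $\hat y'$, where $y'$ is a convex combination of $y$ and a point of $Y_i$. Both of these points lie in the epigraph of $\phi_i$, and so does $y'$. Step 1 evaluates $\phi_i$ at the first two components of $y'$, which implies $y'\in\mathcal E_i^k$. Hence $\hat R_i(\hat y/\rho+e)\ge0$, and
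\[
R_i(\pi_iu)\ge-\rho\hat R_i(e)\ge-2\eta\rho R_i(z)\ge-14\eta\,\kappa(z,\pi_i\bar u)R_i(z).
\]
We choose the best $z$ for each $i$ and apply Lemma \ref{lm:cover} to $\bar u$. This gives $\sum_iR_i(\pi_iu)\ge-14\eta\Lambda\bar R=-\gamma\bar R$, which contradicts \eqref{separate}.
\end{proof}

We now come to the main result.

\begin{thm}[Complexity of StoDBaL]\label{th:main}
For every $n\ge1$ and $\delta>0$ there are $M$ and $C$, depending only on $n$ and $\delta$, such that the following statements hold for every problem \eqref{pb} satisfying (H1) and every $\varepsilon\in(0,B]$.
\begin{itemize}
\item[(i)] For every $\gamma\in(0,1/4]$, each iteration of StoDBaL makes at most $CN^\delta\gamma^{-(2n+2)}$ oracle calls per node, and
\[
\Phi(x^k)-\Phi_*\le V_k-\Phi_*\le3NB(2\gamma)^k,\qquad k\ge1.
\]
\item[(ii)] With $\gamma=1/4$, StoDBaL finds an $\varepsilon$-optimal solution in at most $CN^\delta\log(2B/\varepsilon)$ passes.
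\item[(iii)] For every $Q\ge CN^\delta$ there is $\gamma$ for which StoDBaL makes at most $Q$ calls per node in each iteration and finds an $\varepsilon$-optimal solution in at most $C\,(1+\log(B/\varepsilon)/\log Q)$ iterations.
\end{itemize}
\end{thm}

\begin{proof}
(i) We show by induction on $k\ge0$ that
\[
\mathcal H(k):\qquad\cL(\alpha_k)\subset4\cI^k-3\cI^k\quad\mbox{and}\quad\alpha_k-\Phi_*\le3NB(2\gamma)^k.
\]
Let $(x,t)\in\cL(\alpha_0)$. Then $t_i\ge-B$, so both $u'=(x,(t+6B\mathbf e)/4)$ and $u''=(x,2B\mathbf e)$ belong to $\cI^0$, and $(x,t)=4u'-3u''$. Since $\Phi_*\ge-NB$, this proves $\mathcal H(0)$.

Assume $\mathcal H(k-1)$, and call $\sum_it_i$ the level of $(x,t)$. The infimum of the level over $\cL(\alpha_{k-1})$ is $\Phi_*$. Lemma \ref{lm:refine} therefore gives $V_k\le(1-\gamma)\Phi_*+\gamma\alpha_{k-1}$. As $V_k\ge\Phi_*$, we get
\[
\alpha_k-\Phi_*=(V_k-\Phi_*)+\gamma(\alpha_{k-1}-V_k)\le2\gamma(\alpha_{k-1}-\Phi_*).
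\]
Next let $u\in\cL(\alpha_k)\subset\cL(\alpha_{k-1})$, and let $w$ be given by Lemma \ref{lm:refine}. Let $u^k=(x^k,t^k)$ with $t_i^k=\bar\phi_i^k(x_i^k,x_{\cP(i)}^k)$. The level of $u^k$ is $V_k$, and the level of $(1-\gamma)u+\gamma w$ is at most $V_k+2\gamma(\alpha_{k-1}-V_k)$. Hence $u^k$ and the two points
\[
u'=\tfrac12\big((1-\gamma)u+\gamma w+u^k\big),\qquad w'=\gamma w+(1-\gamma)u^k
\]
belong to $\cI^k$, and so does $u''=(w'+\gamma u^k)/(1+\gamma)$. We have $(1-\gamma)u=2u'-w'-\gamma u^k$. With $\sigma=2/(1-\gamma)\le4$, this reads
\[
u=\sigma u'-(\sigma-1)u''=4\Big(\frac\sigma4u'+\Big(1-\frac\sigma4\Big)u''\Big)-3u''.
\]
Thus $\mathcal H(k)$ holds. The error bound follows from $\Phi(x^k)\le V_k\le\alpha_k$.

By \eqref{defZ} and Theorem \ref{th:entropy}, the number of calls per node in an iteration is at most
\[
e^{4(c_md+\beta+1)}\,(57\Lambda/\gamma)^m\le C_1e^{c'd}\gamma^{-m},\qquad c'=4c_m+m\log(8m),
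\]
where $C_1$ depends only on $m$ and $M$. By Lemma \ref{lm:clusters}, $e^{c'd}\le e^{c'}N^{c'c_0/\log M}$. Since $c'$ does not depend on $M$, we can choose $M$ with $c'c_0/\log M\le\delta/2$. The number of calls is then at most
\begin{equation}\label{calls}
C_2N^{\delta/2}\gamma^{-m},
\end{equation}
where $C_2\ge1$ depends only on $n$ and $\delta$.

(ii) By (i), $\lceil\log_2(3NB/\varepsilon)\rceil$ iterations suffice, and each can be carried out in at most \eqref{calls} passes. The factor $\log N$ is absorbed by $N^{\delta/2}$.

(iii) Let $Q\ge(4^mC_2)^2N^\delta$, and choose $\gamma$ so that \eqref{calls} equals $Q$. Then $\gamma^{-m}\ge4^m\sqrt Q$. Hence $\gamma\le1/4$ and $2\gamma\le Q^{-1/(2m)}$, so that $1+2m\log(3NB/\varepsilon)/\log Q$ iterations suffice. Finally, $\log(3N)/\log Q$ is bounded in terms of $\delta$.
\end{proof}

Letting $\delta$ tend to zero slowly enough with $N$ gives the bound $N^{o(1)}\log(2B/\varepsilon)$ on the number of passes.

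\begin{rem}[Lower bounds from linearizations]\label{rem:cuts}
Suppose that the oracle also returns subgradients, as in \cite{gm}. Let $\underline\phi_i^k$ be the maximum of $-B$ and of the linearizations of $\phi_i$ at the points evaluated in the first $k$ iterations. These functions satisfy (H1) and agree with $\phi_i$ at those points. StoDBaL would therefore perform the same $k$ iterations on them. By Theorem \ref{th:main}(i), the optimal value $\underline V_k$ of the corresponding linear relaxation satisfies
\[
\underline V_k\le\Phi_*\le V_k\le\underline V_k+3NB(2\gamma)^k.
\]
\end{rem}

\subsection{Optimality of the number of rounds}

A round is a set of oracle calls made simultaneously. The next lemma is the classical resisting oracle argument in one variable \cite{ny}, adapted to rounds; see \cite{nemirovski} for the parallel oracle model. It shows that the order of the bound in Theorem \ref{th:main}(iii) cannot be improved. For $Q=1$, it shows that the factor $\log(1/\varepsilon)$ in (ii) is necessary.

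\begin{lemma}\label{lm:lower}
Consider a deterministic method which makes $k$ rounds of at most $Q$ calls to an oracle for values and subgradients. There is a convex function $\phi:[0,1]\to[-1,1]$ on which its error is at least $\frac14(16(Q+1))^{-k-1}$.
\end{lemma}

\begin{proof}
We construct convex functions $\phi^j$ and nested closed intervals $I_j$. The function $\phi^j$ is constant and minimal on $I_j$, and its slopes outside $I_j$ are at least $4^{-j}$ in absolute value. We start from $\phi^0=0$ and $I_0=[0,1]$.

Given the calls of round $j+1$, choose in the middle half of $I_j$ a closed interval $I_{j+1}$ of length $|I_j|/(4(Q+1))$ that contains none of them. Let $\phi^{j+1}$ be the continuous function which equals $\phi^j$ off the interior of $I_j$, equals $\min\phi^j-4^{-j-1}|I_j|$ on $I_{j+1}$, and is affine on the two remaining intervals. Its new slopes lie between $4^{-j-1}$ and $4^{-j}$ in absolute value, so it is convex. We answer the round with $\phi^{j+1}$. Later modifications do not change these answers.

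Treat the output as the only call of round $k+1$, make one more step, and take $\phi=\phi^{k+2}$. Its values lie in $[-1,0]$, and the error is at least $4^{-k-2}|I_{k+1}|$.
\end{proof}

\subsection{Constraints and other variants}\label{sec:variants}

Consider the constrained MSP
\begin{equation}\label{pbc}
\left\{
\begin{array}{l}
\displaystyle\inf\ \sum_{i\in\cN}p_if_i(x_i,x_{\cP(i)})\\
g_i(x_i,x_{\cP(i)})\le0,\quad x_i\in\mathcal X_i,\quad i\in\cN,
\end{array}\right.
\end{equation}
where $x_0$ is given and $p_i$ is the probability of node $i$. Several constraints at a node, including linear equalities, can be merged into one by taking a maximum. After scaling, this form contains the stochastic programs of \cite{gm}.

\begin{cor}\label{cor:constraints}
Let (H1)-1) hold, let $f_i,g_i:\mathcal D_i\to[-1,1]$ be convex, and let \eqref{pbc} be feasible. For every $\delta>0$ and $\varepsilon\in(0,1]$, at most $C(n,\delta)N^\delta\log(2/\varepsilon)$ passes suffice to find decisions $x_i\in\mathcal X_i$ whose cost exceeds the optimal value by at most $\varepsilon$ and which satisfy $g_i\le\varepsilon$ at every node.
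\end{cor}

\begin{proof}
Apply Theorem \ref{th:main}(ii), with $\delta/2$ in place of $\delta$, to $\phi_i=p_if_i+(3N/\varepsilon)g_i^+$ and $B=4N/\varepsilon$. The value $\Phi_*$ is at most the optimal value of \eqref{pbc}, which gives the bound on the cost. All costs lie in $[-N,N]$, so the computed point satisfies $(3N/\varepsilon)\sum_ig_i^+\le2N+\varepsilon\le3N$.
\end{proof}

For deterministic problems, the setting of DCuP, the tree is a path and $N=T$. If the accuracy is measured per stage, the horizon disappears from the bound.

\begin{cor}\label{cor:det}
Let the tree be a path and let (H1) hold with $B=1$. For every $\delta>0$ and $\varepsilon\in(0,1]$, at most $C(n,\delta)\varepsilon^{-\delta}$ passes suffice to find $x$ with $\Phi(x)-\Phi_*\le\varepsilon T$.
\end{cor}

\begin{proof}
Let $s=\lceil4/\varepsilon\rceil$ and remove the functions $\phi_s,\phi_{2s},\ldots$ Their sum varies by at most $2T/s\le\varepsilon T/2$. What remains consists of at most $T$ independent problems of the form \eqref{pb}, each with fewer than $s$ functions. Solve them simultaneously to accuracy $\varepsilon/2$, using Theorem \ref{th:main}(ii) with $\delta/2$ in place of $\delta$.
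\end{proof}

\begin{rem}
Only the dimension of the state matters. If a node has further variables that its children do not see, then $\phi_i$ can be defined by minimizing over them. An oracle call then solves the stage problem with both states fixed. Also, the scenario tree enters the proofs only through Lemma \ref{lm:clusters}. Theorem \ref{th:main} therefore extends, with a larger $m$ in place of $2n+2$, to sums of convex functions of boundedly many variables that admit a binary hierarchy of logarithmic depth with boundedly many boundary variables.
\end{rem}

\section{Conclusion}

In fixed dimension, a multistage stochastic convex program given by an oracle can be solved in $N^{o(1)}\log(1/\varepsilon)$ passes. This is optimal up to the factor $N^{o(1)}$. With batches of size $N^\delta$, an entire scenario tree needs the same number of rounds, up to a constant factor, as one function of one variable.

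Three questions remain open. The proof of Theorem \ref{th:entropy} gives no useful value of $\beta$, and we do not know whether $N^{o(1)}$ can be replaced with a power of $\log N$. The computation of the sets $\cZ_i$ enumerates all states, and a practical method would need a cheaper rule. Finally, it would be useful to know whether such a rule can be combined with the sampling of scenarios used in StoDCuP.

\appendix
\section{A lemma on halfspaces}

We use the following consequence of the simplicial partition theorem \cite{matousek}. Let $k\ge2$ and let $2\le s<\nu$ be integers. Every set of $\nu$ points of $\R^k$ can be partitioned into classes, each with at least $s$ and fewer than $2s$ points, such that for every hyperplane at most $C_k(\nu/s)^{1-1/k}$ classes have points strictly on both sides. The constant $C_k$ depends only on $k$.

\begin{lemma}\label{lm:labels}
For all $k\ge2$ and $\theta>0$ there is an integer $L=L(k,\theta)\ge3$ with the following property. Let $\xi$ be a random vector with finitely many values in $\R^k$. There is a label $J\in\{1,\ldots,L\}$, which is a function of $\xi$ and of independent randomness, such that for every set $U\subset\R^k$ defined by one strict linear inequality, some set $\mathcal J$ of labels satisfies
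\[
\xi\in U\ \Longrightarrow\ J\in\mathcal J\qquad\mbox{and}\qquad\PP(J\in\mathcal J)\le\PP(\xi\in U)+\theta.
\]
\end{lemma}

\begin{proof}
Choose $L\ge3$ with $4C_kL^{-1/k}\le\theta$. Let $A$ be a multiple of $L$ which is at least the size of the support of $\xi$. The sets $U$ cut out finitely many subsets of this support. Each of these subsets is also cut out by an open halfspace whose boundary avoids the support. It suffices to treat these finitely many halfspaces.

Replace each point $y$ of the support with $\lceil A\,\PP(\xi=y)\rceil$ distinct copies, so close to $y$ that they lie on the same side of each of these boundaries as $y$. The total number $\nu$ of copies satisfies $A\le\nu\le2A$. Given $\xi$, choose one of its copies uniformly at random. Each copy is then chosen with probability at most $1/A$.

Partition the copies as above with $s=2A/L$, and let $J$ be the class of the chosen copy. There are at most $\nu/s\le L$ classes, each of probability at most $4/L$. For a given halfspace, let $\mathcal J$ consist of the classes that meet it. At most $C_kL^{1-1/k}$ of them are not contained in it, and their total probability is at most $4C_kL^{-1/k}\le\theta$.
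\end{proof}

\end{document}
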